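\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}

\title{Minimum-order near-deadbeat control of pure delay processes without overshoot: an exact law for tight bands and polylogarithmic order at a fixed band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many controller states are needed to bring the settling time of a pure delay process $Ke^{-Ls}$ close to its physical limit $L$. Let $N(\eps,\delta)$ be the least order of a proper rational unity-feedback controller, stabilizing and with integral action, whose step response never overshoots and stays within $\delta$ of the setpoint after time $(1+\eps)L$. For tight bands, meaning that $\eps\to0$ and $\ln(\eps/\delta^2)/\ln\ln(1/\eps)\to\infty$, we prove the exact asymptotic law $N\sim(2\pi\eps)^{-1}\ln(\eps/\delta^2)$. For all sufficiently small $\eps$ and $\delta$, we prove that $N$ equals $\min\{1/\eps,\,1/\delta^2\}$ up to logarithmic factors. In particular, at a fixed band $O(\ln^4(1/\eps))$ states suffice, although a delay model covering the loop bandwidth takes about $1/\eps$ states. These controllers model the delay only near a sparse random set of frequencies. They cannot be robust: if the sensitivity peak is bounded by a fixed $M\ge2$, the least order at a fixed small band is $\Theta(1/\eps)$. The results extend to stable minimum-phase rational plants with dead time, including first-order-plus-time-delay (FOTD) plants.
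\end{abstract}

\section{Introduction}

Setpoint control of a process with dead time $L$ has two classical ends. At one end is the proportional-integral (PI) controller, which has a single state. Gulgonul \cite{g1} studied its minimum settling time on the plant $Ke^{-Ls}$ when overshoot is forbidden, showed that the optimum is shaped by the echoes of the step at multiples of $L$, and obtained about $2.5L$ for a $2\%$ band. A monotone version for FOTD plants is treated in \cite{g2}. At the other end is the Smith predictor \cite{smith,mz}. It removes the echoes and settles as close to $L$ as desired, but it contains a copy of the delay and has infinitely many states.

What is known between these ends concerns other criteria. There are sharp rates for rational approximation of delay systems in the Hankel and $H^\infty$ norms \cite{glp}, stability certificates for reduced predictors \cite{tgc}, and decay rates assigned through roots of maximal multiplicity \cite{bmn}. For rational plants there are limits on order and decay rate under monotone tracking \cite{tag}. Two questions remain.

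The first question is how many states are needed to settle into a band $\delta$ by time $(1+\eps)L$ without overshoot. Such a response has bandwidth about $1/(\eps L)$, and a model of the delay over that bandwidth has about $1/\eps$ states. The same count appears, under a quadratic cost, in the uncertainty principle for linear recurrent filters \cite{fob}. A settling specification, however, constrains one signal in the maximum norm, and it does not oblige the controller to model the delay.

The second question is how the answer depends on the sensitivity peak $M_s$. Settling-time problems with an $M_s$ constraint are listed as open in \cite{g1}.

We address both questions over all proper rational controllers in unity feedback. Let $N(\eps,\delta)$ be the least order, with stability and integral action required. First, if $\eps\to0$ and $\ln(\eps/\delta^2)/\ln\ln(1/\eps)\to\infty$, then
\[
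N(\eps,\delta)\sim\frac{1}{2\pi\eps}\ln\frac{\eps}{\delta^2},
\]
and allowing overshoot does not change this law (Theorem 1). Second, the logarithm vanishes at $\eps=\delta^2$, and this marks a change of regime: for all sufficiently small $\eps$ and $\delta$, the least order is $\min\{1/\eps,1/\delta^2\}$ up to logarithmic factors (Theorem 2). At a fixed small band, the excess of the best settling time over $L$ therefore decays faster than every power of the order, though at most exponentially. Third, with a fixed small band and a fixed bound $M_s\le M$, $M\ge2$, the least order is $\Theta(1/\eps)$ (Theorem 3). The bandwidth count is thus a cost of robustness, and speed alone does not impose it. To our knowledge none of these laws was known.

The specification and the echo viewpoint come from \cite{g1}; no result of that paper is used in the proofs. The threshold $1/\delta^2$ has a counterpart in the approximate rank of the identity and greater-than matrices \cite{alon,alsv}, and our random selection of frequencies is Maurey's empirical method \cite{pisier,dt}. Feedback adds two difficulties. The response depends nonlinearly on the controller, and a sparse approximation consists of high-gain resonances that must operate inside a delayed loop without destabilizing it.

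Section 2 sets up the problem and proves a rank inequality. Section 3 constructs the controllers. Sections 4, 5 and 6 prove the three theorems, Section 7 treats more general plants, and Section 8 concludes.

\section{Problem formulation and the second echo}

\subsection{Loop, normalization, least order}

We measure time in units of $L$ and absorb $K$ into the controller, so that the plant is $e^{-s}$. The controller $C$ is a proper real rational function, and its order is its McMillan degree. The reference is a unit step, the output is $y$, and the control is $u(t)=y(t+1)$. Put
\[
S=\frac1{1+Ce^{-s}},\qquad T=1-S,\qquad H=CS=s\hat u,\qquad M_s=\sup_\omega|S(i\omega)|,
\]
where a hat denotes the Laplace transform. For $0<\eps,\delta<1$ the \emph{band condition} is
\begin{equation}\label{eq:band}
|y(t)-1|\le\delta\qquad\text{for all }t>1+\eps .
\end{equation}
A controller is \emph{admissible} if it stabilizes the loop exponentially, has a pole at $0$, satisfies \eqref{eq:band}, and gives $y(t)\le1$ for all $t$. The least order of an admissible controller is $N(\eps,\delta)$. The least order of an admissible controller with $M_s\le M$ is $N_M(\eps,\delta)$.

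For a function or measure, $\|\cdot\|$ is the $L^1$ or total variation norm. Implied constants are absolute unless stated otherwise.

\subsection{The echo identity}

Assume \eqref{eq:band}. Let $r=(u-1)\mathbf 1_{t>\eps}$, so that $|r|\le\delta$. For $\operatorname{Re}s>0$,
\begin{equation}\label{eq:F}
H(s)=F(s)+s\hat r(s),\qquad F(s)=1-s\int_0^\eps(1-u(t))e^{-st}\,dt .
\end{equation}
For $t\ge0$ put $r_1(t)=r(1+t)$ and $r_2(t)=r(1-t)$. Let $c$ and $h$ be the impulse responses of $C$ and $H$, regarded as measures.

\medskip\noindent\textbf{Lemma 1 (echo identity).} \emph{Let $C$ have order at most $n$ and satisfy \eqref{eq:band}. Then}
\begin{equation}\label{eq:echo}
c=h+(h*h)(\cdot-1)\qquad\text{on }[0,2).
\end{equation}
\emph{Moreover, there is a rational function $R$ of degree at most $n$ such that}
\begin{align}
R(s)&=C(s)H(s)+s\hat r_1(s) &&(\operatorname{Re}s>0),\label{eq:right}\\
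R(s)&=e^{s}\big(C(s)-F(s)\big)-s\hat r_2(-s) &&(s\in\mathbb C).\label{eq:left}
\end{align}

\begin{proof} The loop equation is $C=H+CHe^{-s}$. It gives $c=h$ on $[0,1)$, and then \eqref{eq:echo}.

For $t>0$ write $c(t)=\mathbf c\,e^{\mathbf At}\mathbf b$ with $\mathbf A$ of size at most $n$. The open-loop step response $u_{\rm ol}$ of $C$ agrees with $u$ on $[0,1)$. Define
\[
R(s)=u_{\rm ol}(1)-1+\mathbf c\,e^{\mathbf A}(s-\mathbf A)^{-1}\mathbf b .
\]
For large $\operatorname{Re}s$ this equals $s\int_0^\infty u_{\rm ol}(1+t)e^{-st}dt-1$. By analytic continuation,
\[
R(s)=e^s\big(C(s)-U(s)\big)-1,\qquad U(s)=s\int_0^1u(t)e^{-st}dt .
\]
Substituting $U=H-e^{-s}(1+s\hat r_1)$ gives \eqref{eq:right}. Substituting $U=F-e^{-s}+s\int_0^1re^{-st}dt$ gives \eqref{eq:left}. \end{proof}

By \eqref{eq:echo}, a fast controller must produce a sharp pulse $h*h$ one delay after its input arrives, in order to cancel the second echo. All our lower bounds measure the cost of that pulse.

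\subsection{A rank inequality}

The next lemma is a real-line relative of the sharp Remez inequality of Tikhonov and Yuditskii \cite{ty}. We include a short proof based on Boole's transformation.

\medskip\noindent\textbf{Lemma 2 (Remez bound).} \emph{Let $f\in L^1$ be supported in an interval of length $2\tau$, let $\lambda>0$, and let $G=\{\omega:|\hat f(i\omega)|>\lambda\}$ have measure $m$. Then $\sup_\omega|\hat f(i\omega)|\le\lambda e^{\tau m/2}$.}

\begin{proof} Center the support, so that $|\hat f(iz)|\le\|f\|e^{\tau|\operatorname{Im}z|}$. By the Riemann--Lebesgue lemma and analyticity, $G$ is a finite union of bounded intervals $(a_j,b_j)$. We may assume it is nonempty. The function
\[
Q(z)=\prod_j\frac{z-b_j}{z-a_j}
\]
is negative on $G$. For $\operatorname{Im}z>0$ it equals $\exp\int_G(t-z)^{-1}dt$, so its argument lies in $(0,\pi)$. Hence $Z=m/(1-Q)$ maps nonreal points to nonreal points, maps $G$ into $(0,m)$, and satisfies $Z=z+O(1)$ at infinity.

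It follows that $\Gamma=\operatorname{Re}\sqrt{Z(m-Z)}$ is positive and harmonic off $E=\mathbb R\setminus G$, is at most $m/2$ on $G$, and equals $|\operatorname{Im}z|+O(1)$ at infinity. The function $\ln|\hat f(iz)/\lambda|-\tau\Gamma(z)$ is subharmonic and bounded above on $\mathbb C\setminus E$, with upper limit at most $0$ at each point of $E$. By the extended maximum principle it is nonpositive. Evaluating on $G$ proves the lemma. \end{proof}

\medskip\noindent\textbf{Proposition 1 (rank inequality).} \emph{Let $C$ have order at most $n$ and satisfy \eqref{eq:band}. Suppose $\eps'=\eps+1/n\le1/4$, let $j\ge1$ be an integer, and put}
\[
\xi=\frac{n\delta}{\sqrt j},\qquad \mathcal M=\sup_\omega\Big|F(i\omega)\,\frac{\sin(\omega/2n)}{\omega/2n}\Big| .
\]
\emph{Then $1\le\mathcal M<\infty$ and}
\begin{equation}\label{eq:rank}
\mathcal M^2\le9\,(\mathcal M\xi+\xi^2)\,e^{X},\qquad X=\frac{\pi\eps'(n+2j)}{1-2\eps'} .
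\end{equation}
\emph{In particular, if $\xi\le1$ then $1\le18\,\xi e^{X}$.}

\begin{proof} Let $\beta=n\mathbf 1_{[0,1/n]}$. By \eqref{eq:F}, $h*\beta=f+\rho$, where $\hat f=F\hat\beta$ and $\rho(t)=n(r(t)-r(t-1/n))$. The function $f$ is bounded and supported in $[0,\eps']$, with $\hat f(0)=1$ and $\sup|\hat f(i\omega)|=\mathcal M$. Also $|\rho|\le2n\delta$.

Let $\mathcal K:L^2(0,1)\to L^2(2\eps',1)$ have kernel $(c*\beta*\beta)(1+t-t')$. The argument $1+t-t'$ lies in $(2\eps',2)$. On that interval $c*\beta*\beta$ has the form $\mathbf c\,e^{\mathbf A(\cdot)}\mathbf b'$, so $\mathcal K$ has rank at most $n$.

Write $V_g$ for causal convolution by $g$ on $L^2(0,1)$, and $\Pi$ for restriction to $(2\eps',1)$. Since $f*\beta$ vanishes beyond $2\eps'$, identity \eqref{eq:echo} gives
\[
\mathcal K=\Pi V_f^2+\big(\mathcal E+2\Pi V_fV_\rho\big)+\Pi V_\rho^2,
\]
where $\mathcal E$ has kernel $(\rho*\beta)(1+t-t')$. The Hilbert--Schmidt norms of $\mathcal E$ and $V_\rho$ are at most $2n\delta$, and the operator norm of $V_f$ is at most $\mathcal M$. So the bracket has Hilbert--Schmidt norm at most $6n\delta\mathcal M$, and $\Pi V_\rho^2$ has trace norm at most $4n^2\delta^2$. The inequality for singular values of a sum yields
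\begin{equation}\label{eq:sv}
s_{n+2j+1}(\Pi V_f^2)\le6\mathcal M\xi+4\xi^2 .
\end{equation}

Put $\ell=1-2\eps'\ge1/2$ and $\omega_l=\omega_0+2\pi l/\ell$ for $l\in\mathbb Z$. Let $\mathcal J$ send a square-summable sequence $(x_l)$ to $\ell^{-1/2}\sum x_le^{i\omega_lt}\in L^2(0,1)$. Its norm is at most $\sqrt2$, and $\Pi\mathcal J$ is unitary. Because $f*f$ is supported in $[0,2\eps']$,
\[
\Pi V_f^2\mathcal J=\Pi\mathcal J\,\operatorname{diag}\big(\hat f(i\omega_l)^2\big).
\]
By \eqref{eq:sv}, at most $n+2j$ of the numbers $|\hat f(i\omega_l)|^2$ exceed $\lambda^2=9(\mathcal M\xi+\xi^2)$. Integrating over $\omega_0\in[0,2\pi/\ell)$ shows that $\{\omega:|\hat f(i\omega)|>\lambda\}$ has measure at most $2\pi(n+2j)/\ell$. Lemma 2 with $2\tau=\eps'$ gives \eqref{eq:rank}. The last assertion follows from $\xi\le1\le\mathcal M$. \end{proof}

\section{Synthesis: sparse cancellation of the echoes}

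\subsection{Rational realization and integral action}

A \emph{filter of order $d$} is the impulse response of a stable, strictly proper real rational function of degree at most $d$. Orders add under sums. Multiplication by a sinusoid at most doubles the order. The next lemma is the classical frequency-sampling realization, with an error bound.

\medskip\noindent\textbf{Lemma 3 (realization).} \emph{Let $J\ge1$, and let $g\in W^{J,1}(\mathbb R)$ be real and supported in $[0,\ell]$, with $\|g^{(j)}\|\le BW^j$ for $0\le j\le J$. For every $\kappa\ge1$, $g$ is within $5Be^{-\kappa}$ in $L^1$ of a filter of order at most}
\[
1+e^{2\kappa/J}\,\frac{\ell W+\kappa}{\pi}.
\]

\begin{proof} Let $\gamma=\kappa/\ell$, and let $G$ be the $\ell$-periodic extension of $ge^{\gamma t}$. Over one period, $\|G^{(J)}\|\le Be^\kappa(W+\gamma)^J$. Favard's inequality \cite[Ch.~7]{dl} gives a real $\ell$-periodic trigonometric polynomial $\Theta$ of degree less than $D$ with
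\[
\|G-\Theta\|\le\frac\pi2\Big(\frac{\ell}{2\pi D}\Big)^J\|G^{(J)}\|
\]
over one period. For $D=\lceil e^{2\kappa/J}(\ell W+\kappa)/2\pi\rceil$ this is at most $\frac\pi2Be^{-\kappa}$. The function $\Theta(t)e^{-\gamma t}$, $t\ge0$, is a filter of order $2D-1$. Summing over periods bounds its distance from $g$ by $(1+\frac\pi2)Be^{-\kappa}/(1-e^{-\kappa})\le5Be^{-\kappa}$. \end{proof}

We smooth with the spline $\beta_{J,\lambda}$, the convolution of $J+1$ uniform probability densities on $[0,\lambda/(J+1)]$. It is a probability density on $[0,\lambda]$, and
\begin{equation}\label{eq:spline}
\|\beta_{J,\lambda}^{(j)}\|\le(4J/\lambda)^j\quad(0\le j\le J),\qquad \|\beta_{J,\lambda}\|_{L^2}^2\le2J/\lambda .
\end{equation}

Our controllers have the internal-model form \cite{mz}. For filters $a$ and $b$ put
\begin{equation}\label{eq:imc}
C_0=\frac{\hat a}{1-\hat b},\qquad\text{so that}\qquad H=\frac{\hat a}{\chi},\quad \chi=1+\hat ae^{-s}-\hat b .
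\end{equation}
We aim the output at the middle of the allowed strip $[1-\delta,1]$, and remove the offset afterwards with a slow integrator.

\medskip\noindent\textbf{Lemma 4 (slow integrator).} \emph{Suppose $\|a(\cdot-1)-b\|<1$. Suppose also that the error $1-y$ under $C_0$ is at least $\delta/4$ for all $t\ge0$ and at most $3\delta/4$ for $t\ge1+\eps$. Then $(1+\alpha/s)C_0$ is admissible for all small $\alpha>0$. Its sensitivity peak is at most $1+O(\alpha)$ times that of $C_0$, with a constant depending on $C_0$.}

\begin{proof} Choose $\gamma>0$ so small that $a$ and $b$ have finite weighted norm $\|g\|_\gamma=\|e^{\gamma t}g\|$ and $\|a(\cdot-1)-b\|_\gamma<1$. Then $\chi$ is invertible in the Banach algebra of transforms of causal measures with this norm. So the functions $S$ and $T$ of the loop with $C_0$ belong to that algebra.

Since $T(0)=y(\infty)>0$, the function $s+\alpha T(s)$ has a real zero $-\alpha'$ with $0<\alpha'=O(\alpha)$. Hence
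\[
s+\alpha T=(s+\alpha')(1+\alpha T_1),\qquad T_1=\frac{T(s)-T(-\alpha')}{s+\alpha'},\qquad \|T_1\|_\gamma\le\frac{\|T\|_\gamma}{\gamma-\alpha'} .
\]
The new loop is of retarded type. Its characteristic function is $\chi\,(s+\alpha T)$ times the Hurwitz denominators of $\hat a$ and $\hat b$, so it is exponentially stable for small $\alpha$. The pole at $0$ is not cancelled, because $\hat a(0)\ne0$.

The new sensitivity is $\frac{s}{s+\alpha'}\cdot\frac{S}{1+\alpha T_1}$, which gives the claim on the peak. The measure $\nu_\alpha$ with transform $S/(1+\alpha T_1)$ tends to the impulse response of $S$ in $\|\cdot\|_\gamma$. The new error satisfies
\[
e^{\alpha't}\big(1-y_\alpha(t)\big)=\int_{[0,t]}e^{\alpha't'}\,d\nu_\alpha(t'),
\]
and the right side tends to $1-y(t)$ uniformly on $[0,\infty)$. For small $\alpha$ the new error is therefore positive everywhere, and at most $\delta$ for $t\ge1+\eps$. \end{proof}

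\subsection{The sparse predictor}

Put
\[
k=\lceil\ln(1/(\eps\delta))\rceil .
\]
To obtain a desired pulse $h=f$, the Smith predictor takes $a=f$ and $b=f(\cdot-1)$ in \eqref{eq:imc}. We model only a part $b_0$ of $f(\cdot-1)$, possibly none of it. The unmodelled part $q$ creates echoes, and we cancel them in the step response with a few windowed sinusoids. These are added to $a$ and, delayed, to $b$. They then drop out of $\chi$, so their large gain does not affect stability.

\medskip\noindent\textbf{Proposition 2 (sparse predictor).} \emph{Let $\eps$ and $\delta$ be below a small absolute constant. Let $f\ge0$ be supported in $[0,\eps]$, with $\|f\|=1-\delta/2$ and $\|f'\|\le e^{2k}$. Write $f(\cdot-1)=b_0+q$ with $q\in L^1$ real and supported in $[0.95,1.05]$, and assume that either $b_0=0$ or $\|q\|\le1/2$. Suppose $f$ and $b_0$ are within $e^{-10k}$ in $L^1$ of filters of orders $d_1$ and $d_2$. Then, with $v=\|f*q\|$,}
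\begin{equation}\label{eq:synth}
N(\eps,\delta)\le d_1+d_2+O\big(k+v^2k^4/\delta^2\big).
\end{equation}

\begin{proof} \emph{Step 1: the echo train.} In both cases $\|q\|\le1-\delta/2$. So the measure $\mu=\sum_{l\ge0}(-q)^{*l}$, with transform $1/(1+\hat q)$, has $\|\mu\|\le2/\delta$. Moreover,
\begin{equation}\label{eq:local}
|\mu|(I)\le2\qquad\text{for every interval $I$ of length at most }1/2 .
\end{equation}
This is clear if $\|q\|\le1/2$. If $b_0=0$, then $q$ is a subprobability density on $[1,\infty)$. In that case $\sum_lq^{*l}(I)$ is the expected number of visits to $I$ of a killed random walk with steps at least $1$, so it is at most $1$.

\emph{Step 2: sampling frequencies.} Let $p=f*q$, which is supported in $[0.95,1.1]$, and note that $v\le1$. Put $g(t)=\int_0^tp$ and $g_\infty=\int p$. Let $\tilde g$ be the $1$-periodic function equal to $g(t)-g_\infty(t-\frac12)$ on $[\frac12,\frac32]$. It vanishes at both endpoints, and its derivative on that interval is $p-g_\infty$. Since $\|p'\|\le e^{2k}$, its Fourier coefficients satisfy
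\[
|\gamma_0|\le2v,\qquad |\gamma_l|\le\min\{v/|l|,\ e^{2k}/l^2\}\quad(l\neq0).
\]
Truncation to $|l|\le e^{4k}$ changes $\tilde g$ by at most $\delta/64$. The retained coefficients have total modulus $V=O(vk)$.

Draw $D$ retained indices independently, with probabilities $|\gamma_l|/V$. Let $\Theta$ be the average of the corresponding functions $V\cos(2\pi lt+\arg\gamma_l)$; if $V=0$, take $\Theta=0$. The expectation of $\Theta$ is the truncated series. By Hoeffding's inequality, the deviation at a given point exceeds $\delta/128$ with probability at most $2\exp(-2^{-15}D\delta^2/V^2)$. By Bernstein's inequality for trigonometric polynomials, the maximum deviation is at most twice its maximum on a grid of $O(e^{4k})$ points. A union bound gives a choice with
\begin{equation}\label{eq:sample}
D=O(1+v^2k^3/\delta^2),\qquad \sup_t|\Theta-\tilde g|\le\delta/32 .
\end{equation}

\emph{Step 3: the correction.} Let $\psi=\mathbf 1_{[0.8,1.1]}*\beta_{21k,\,0.1}$. It takes values in $[0,1]$, is supported in $[0.8,1.2]$, and equals $1$ on $[0.9,1.1]$. Define
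\[
G=g+\psi(\Theta-\tilde g)=\psi\Theta+g_\infty\Psi,\qquad \Psi=(1-\psi)\mathbf 1_{t>1}+(t-\tfrac12)\psi,
\]
and let $w=G'=\psi\Theta'+\psi'\Theta+g_\infty\Psi'$.

By \eqref{eq:spline}, the functions $\psi,\psi',\Psi'$ and their unit delays satisfy Lemma 3 with $\ell=3$, $J=\kappa=20k$ and $B,W=O(k)$. Each is therefore within $O(ke^{-20k})$ of a filter of order $O(k)$. The function $w$ is a combination of $2D+1$ of them multiplied by sinusoids, with coefficients of total modulus $O(ke^{4k})$. Hence $\|w\|\le e^{5k}$, and both $w$ and $w(\cdot-1)$ are within $e^{-10k}$ of filters of order $O(Dk)$.

\emph{Step 4: the loop.} Choose filters $a$ and $b$ within $2e^{-10k}$ of
\[
f+w\qquad\text{and}\qquad b_0+w(\cdot-1)
\]
respectively, with total order $d_1+d_2+O(Dk)$. Then $a(\cdot-1)-b$ is within $4e^{-10k}$ of $q$, so its norm is at most $1-\delta/4$. By \eqref{eq:imc} and the resolvent identity,
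\[
\|h-(f+w)*\mu\|=O(\delta^{-2}e^{5k}e^{-10k})\le\delta/16 .
\]
Now $(f+w)*\mu=f+(w-p)*\mu$, and its integral over $[0,t]$ is
\[
\int_0^tf+\big(\mu*(\psi(\Theta-\tilde g))\big)(t).
\]
By \eqref{eq:local} and \eqref{eq:sample}, the last term has modulus at most $\delta/16$. Thus
\begin{equation}\label{eq:close}
\Big|u(t)-\int_0^tf\Big|\le\frac\delta8\qquad\text{for all }t\ge0 .
\end{equation}
Since $f\ge0$ has mass $1-\delta/2$, the error $1-y$ is at least $3\delta/8$ always, and at most $5\delta/8$ for $t\ge1+\eps$. Lemma 4 adds one state and gives \eqref{eq:synth}. \end{proof}

\section{Tight bands: the exact order law}

\noindent\textbf{Theorem 1 (exact order law).} \emph{Let $\Lambda=\ln(\eps/\delta^2)$. If $\eps\to0$ and $\Lambda/\ln\ln(1/\eps)\to\infty$, then}
\begin{equation}\label{eq:law}
N(\eps,\delta)=(1+o(1))\,\frac{\Lambda}{2\pi\eps}.
\end{equation}
\emph{The lower bound holds for every proper rational controller satisfying \eqref{eq:band}, with or without overshoot.}

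\begin{proof} Fix $0<\theta<1/10$. In this proof implied constants may depend on $\theta$.

\emph{Lower bound.} Suppose a controller of order at most $n=\lfloor(1-\theta)\Lambda/(2\pi\eps)\rfloor$ satisfies \eqref{eq:band}. Apply Proposition 1 with $j=\lceil\theta n/4\rceil$. Then
\[
\xi^2\le\frac{4n\delta^2}{\theta}\le\frac{\Lambda e^{-\Lambda}}{\theta},\qquad X\le\Big(1-\frac\theta2+o(1)\Big)\frac\Lambda2 .
\]
So $\xi e^X\to0$, which contradicts $1\le18\xi e^X$.

\emph{Upper bound.} We have $\Lambda\le2k$ and $k=O(\Lambda+\ln(1/\eps))$. The hypothesis therefore gives
\begin{equation}\label{eq:k}
\ln k=o(\Lambda),\qquad \eps k=o(\Lambda).
\end{equation}
Set
\[
\tau=\frac{(1-\theta)\eps}{2},\qquad \Omega=\frac{(1+\theta)\Lambda}{4\tau},\qquad J=\Big\lceil\frac{20k}\theta\Big\rceil,\qquad \lambda=\frac{12J}{\theta\Omega}.
\]
Then $\lambda=O(k\eps/\Lambda)=o(1)$. We shall model the delay fully up to frequency $\Omega$, and sparsely above it.

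Let $f_0$ be the Kaiser window, that is, the probability density on $[0,2\tau]$ proportional to $I_0\big(\Omega\sqrt{t(2\tau-t)}\big)$. Up to a delay, its Fourier transform is proportional to $\sinh(\tau\sqrt{\Omega^2-\omega^2})/\sqrt{\Omega^2-\omega^2}$ \cite{ks}. Hence
\begin{equation}\label{eq:kaiser}
|\hat f_0(i\omega)|\le\zeta:=\frac{\tau\Omega}{\sinh\tau\Omega}=e^{-(1+\theta+o(1))\Lambda/4}\qquad(|\omega|\ge\Omega).
\end{equation}
Take $f=(1-\delta/2)\,f_0*\beta$ with $\beta=\beta_{J,\theta\eps}$. By \eqref{eq:spline}, eventually $\|f'\|\le e^{2k}$. Lemma 3 with $\ell=\eps$ and $\kappa=20k$ gives $d_1=O(k)$.

Next define a low-pass kernel supported in $[-2\lambda,2\lambda]$:
\[
\varphi(t)=\psi_1(t)\,\frac{\sin((1+\theta)\Omega t)}{\pi t},\qquad \psi_1=\mathbf 1_{[-2\lambda,\lambda]}*\beta_{J,\lambda}.
\]
By \eqref{eq:spline}, $|\psi_1^{(j)}|\le(\theta\Omega/3)^j$ for $j\le J$. Leibniz's rule gives
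\begin{equation}\label{eq:phi}
\|\varphi^{(j)}\|\le O(k)\,\big((1+2\theta)\Omega\big)^j\qquad(0\le j\le J).
\end{equation}
Also $|\hat\psi_1(i\omega)|\le2|\omega|^{-1}\big(\theta\Omega/(3|\omega|)\big)^J$. The number $\hat\varphi(i\omega)$ is the integral of $\hat\psi_1(i\,\cdot)/2\pi$ over the interval with center $\omega$ and radius $(1+\theta)\Omega$, while the integral over the whole line is $\psi_1(0)=1$. Therefore
\begin{equation}\label{eq:pass}
|1-\hat\varphi(i\omega)|\le3^{-J}\le\zeta^2\qquad(|\omega|\le\Omega).
\end{equation}

Let $b_0=(f*\varphi)(\cdot-1)$. It is supported in $[0,\ell]$ with $\ell=1+o(1)$, and it inherits the bounds \eqref{eq:phi}. Lemma 3 with $\kappa=20k$, together with \eqref{eq:k}, gives
\[
d_2\le(1+o(1))\,e^{2\theta}(1+2\theta)\,\frac\Omega\pi=(1+o(1))\,e^{2\theta}(1+2\theta)\,\frac{1+\theta}{1-\theta}\cdot\frac{\Lambda}{2\pi\eps}.
\]

It remains to estimate $q=(f-f*\varphi)(\cdot-1)$, whose support eventually lies in $[0.95,1.05]$. By \eqref{eq:kaiser}--\eqref{eq:pass}, on the whole imaginary axis
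\[
|\hat q|\le O(k)\,\zeta\,|\hat\beta|,\qquad |\hat f\hat q|\le O(k)\,\zeta^2|\hat\beta| .
\]
Both $q$ and $f*q$ are supported in intervals of length $O(k\eps)$, and $\|\beta\|_{L^2}^2=O(k/\eps)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|q\|=O(k^2\zeta)$ and $v=O(k^2\zeta^2)$. By \eqref{eq:k}, $\|q\|\to0$ and
\[
\frac{v^2k^4}{\delta^2}=O\Big(\frac{k^8\zeta^4e^{\Lambda}}{\eps}\Big)=\frac{e^{-\theta\Lambda+o(\Lambda)}}{\eps}.
\]
Proposition 2 now yields $N\le d_2+o(\Lambda/\eps)$. Letting $\theta\to0$ proves \eqref{eq:law}. \end{proof}

For example, if $\delta=\eps^{\nu}$ with a fixed $\nu>1/2$, then $N\sim(\nu-\frac12)\ln(1/\eps)/(\pi\eps)$. The next section shows what happens for $\nu\le1/2$.

\section{All small bands: the change of regime at $\eps=\delta^2$}

\noindent\textbf{Theorem 2 (least order up to logarithms).} \emph{There are absolute constants $\delta_0>0$ and $A_0$ such that, for $0<\eps,\delta\le\delta_0$,}
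\begin{equation}\label{eq:all}
\frac1{A_0\delta^2}\ln\Big(1+\frac{\delta^2}{\eps}\Big)\le N(\eps,\delta)\le A_0\min\Big\{\frac1\eps\ln\frac1\delta,\ \frac1{\delta^2}\ln^4\frac1{\eps\delta}\Big\}.
\end{equation}

\begin{proof} \emph{Upper bounds.} Apply Proposition 2 with $f=(1-\delta/2)\beta_{20k,\eps}$ and $b_0=0$. Then $d_1=O(k)$ by Lemma 3, $d_2=0$, and $v\le1$. So $N=O(k^4/\delta^2)$.

For the other bound take $J=\kappa=\lceil\ln(500/\delta)\rceil$ and $f=(1-\delta/2)\beta_{J,\eps}$. Lemma 3 gives filters $a$ and $b$ of order $O(J/\eps)$ within $\delta/100$ of $f$ and $f(\cdot-1)$. By \eqref{eq:imc}, $\|h-f\|\le\delta/8$. So \eqref{eq:close} holds and Lemma 4 applies. Before the integrator is added, the sensitivity peak is at most $1+\|h\|<2$. We have therefore proved the stronger statement
\begin{equation}\label{eq:robustupper}
N_2(\eps,\delta)=O\big(\eps^{-1}\ln(1/\delta)\big).
\end{equation}

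\emph{Lower bound, first reduction.} Let $C$ be admissible of order $n$. We apply Proposition 1 with an order bound $n'$ satisfying $\max\{n,8\}\le n'\le1/\eps$, and with $j=n'$. Then $\xi=\delta\sqrt{n'}$ and $X\le12\pi$.

Let $\eta=(19e^{12\pi})^{-2}$. If $n\le\min\{1/\eps,\eta/\delta^2\}$, take $n'$ to be the integer part of this minimum. Then $18\xi e^X<1$, which is impossible. Hence $n>\min\{1/\eps,\eta/\delta^2\}$. This proves the lower bound whenever $\delta^2/\eps$ is below any fixed absolute constant. The bound is also immediate if $n>1/\eps$.

So assume that $\delta^2/\eps$ is large and $n\le1/\eps$. Take $n'=\max\{n,\lceil\delta^{-2}\rceil\}$. Then \eqref{eq:rank} gives $\mathcal M=O(\delta\sqrt{n'})$. Put $m=\int_0^\eps(1-u)$. The integrand is nonnegative because there is no overshoot, so $|\operatorname{Im}F(in')|\ge n'm\cos1$. It follows that
\begin{equation}\label{eq:m}
0\le m=O(\delta/\sqrt{n'})=O(\delta^2).
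\end{equation}

\emph{Lower bound, counting octaves.} We use the length--area method \cite{ahlfors} on the rational functions
\[
\Phi_1=C/P,\qquad \Phi_2=R/P^2,\qquad\text{where } P(s)=1-ms .
\]
Let $A$ be a large absolute constant, and take $\delta_0$ so small that $A\delta^2\le1$. In the rest of the proof, $o(1)$ denotes quantities that tend to $0$ as $A\to\infty$, uniformly in everything else. For each $W=2^l\delta^{-2}$ with $l\ge0$ an integer and $W\le1/(A\eps)$, put
\[
x=A\delta^2W,\qquad s_\pm=\pm x+i\omega,\qquad \omega\in[W,2W].
\]
Then $A\le x\le W$ and $|s_\pm|\le3W$. By Plancherel's theorem,
\[
\int_W^{2W}|s_+\hat r(s_+)|^2d\omega\le9W^2\,\frac{\pi\delta^2}{x}=\frac{9\pi W}{A}.
\]
The same bound holds for $s_+\hat r_1(s_+)$ and $s_-\hat r_2(-s_-)$. So all three quantities are $o(1)$ on a set of $\omega$ of measure at least $W/2$. Fix such an $\omega$.

At both points $s_\pm$ we have $|P|\ge\max\{1,m|s|\}/\sqrt2$, because $x\le\omega$. Hence
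\[
|F-P|\le m|s|\,(e^{\eps|s|}-1)=o(1)|P| .
\]
By \eqref{eq:m}, also $|P|e^{-x}\le(1+O(x))e^{-x}=o(1)$.

At $s_+$, formula \eqref{eq:F} gives $H=(1+o(1))P$. Then $C=H/(1-He^{-s})=(1+o(1))P$, and \eqref{eq:right} gives $R=(1+o(1))P^2$. Thus $\Phi_1(s_+)$ and $\Phi_2(s_+)$ are both $1+o(1)$. At $s_-$, either $|\Phi_1|\ge2$, or else \eqref{eq:left} gives $R=o(1)$ and hence $\Phi_2=o(1)$.

Fix $A$ large. One of $\Phi_1,\Phi_2$ then maps the horizontal segment $[s_-,s_+]$ to a curve whose spherical length is at least an absolute constant $\eta_1>0$. With $\Phi^\#=|\Phi'|/(1+|\Phi|^2)$, the Cauchy--Schwarz inequality gives
\[
\int_{-x}^{x}\big((\Phi_1^\#)^2+(\Phi_2^\#)^2\big)(\sigma+i\omega)\,d\sigma\ge\frac{\eta_1^2}{2x}.
\]
Integrating over $\omega$, each octave $[W,2W]$ contributes at least $\eta_1^2/(4A\delta^2)$ to the area integral. There are at least $\log_2(\delta^2/(A\eps))$ octaves. For a rational function $\Phi$, the integral of $(\Phi^\#)^2$ over the plane is $\pi\deg\Phi$. Therefore
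\[
\pi(2n+3)\ge\frac{\eta_1^2}{4A\delta^2}\log_2\frac{\delta^2}{A\eps},
\]
which completes the proof. \end{proof}

The left side of \eqref{eq:all} is at least a constant times $\min\{1/\eps,1/\delta^2\}$, so the two sides differ only by logarithms. Solving \eqref{eq:all} for $\eps$ gives the settling time as a function of the order.

\medskip\noindent\textbf{Corollary 1 (settling time at a fixed band).} \emph{Fix $\delta\le\delta_0$. Let $T_n^*(\delta)$ be the infimum of the settling times of stabilizing, non-overshooting controllers with integral action and order at most $n$. For all sufficiently large $n$,}
\[
\delta^2\exp(-A_0n\delta^2)\le\frac{T_n^*(\delta)}{L}-1\le\frac1\delta\exp\big(-(n\delta^2/A_0)^{1/4}\big).
\]

\section{The price of robustness}

\noindent\textbf{Theorem 3 (bounded sensitivity peak).} \emph{The absolute constants $\delta_0$ and $A_0$ can be chosen so that, for $0<\eps,\delta\le\delta_0$ and $M\ge2$,}
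\[
\frac{1}{A_0M^2\eps}\le N_M(\eps,\delta)\le\frac{A_0}{\eps}\ln\frac1\delta .
\]

\begin{proof} The upper bound is \eqref{eq:robustupper}. For the lower bound let $C$ be admissible of order $n$, with $M_s\le M$. By stability, $|H|\le M_1:=1+M$ in the right half-plane.

Since $1-u\ge0$, formula \eqref{eq:F} gives $1-F(1/\eps)\ge3\big(1-F(1/(10\eps))\big)$. Hence $|F(\sigma)|\ge1/2$ for at least one $\sigma\in\{1/(10\eps),1/\eps\}$. For this $\sigma$ the real number $H(\sigma)$ has modulus at least $1/2-\delta$.

The operator on $L^2(0,1)$ with kernel $c(1+t-t')$ has rank at most $n$. By \eqref{eq:echo} its norm is at most $M_1+M_1^2$, so its trace norm is at most $2nM_1^2$. Let $\phi(t)=\max\{e^{-\sigma|t|}-e^{-\sigma/2},0\}$, which is supported in $[-\frac12,\frac12]$. The operator with kernel $\phi(t-t')/(1-|t-t'|)$ has norm at most $4/\sigma$. Pairing the two operators by the trace gives
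\begin{equation}\label{eq:trace}
\Big|\int c(1+t)\phi(t)\,dt\Big|\le\frac{8nM_1^2}{\sigma}.
\end{equation}

Now insert \eqref{eq:echo} into this integral and integrate by parts. The term $h$ contributes at most $2\delta$ in modulus, by \eqref{eq:band}. If $z$ is the step response of $H^2$, the term $h*h$ contributes
\[
\int_0^{1/2}\sigma e^{-\sigma t}z(t)\,dt=H(\sigma)^2-\int_{1/2}^\infty\sigma e^{-\sigma t}z(t)\,dt .
\]
Plancherel's theorem gives $\|e^{-t}z\|_{L^2}\le M_1^2$, so the last integral is $O(M_1^2/\sigma)$. With \eqref{eq:trace} we obtain $(\frac12-\delta)^2-2\delta=O(nM^2\eps)$, which is the claim. \end{proof}

In particular, the sensitivity peaks of controllers of polylogarithmic order grow at least like $\eps^{-1/2}$, up to logarithms. Table 1 collects the three laws.

\begin{table}[htbp]\centering
\caption{Least order for settling by $(1+\eps)L$ without overshoot, as $\eps\to0$.}
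\medskip
\begin{tabular}{lll}\hline
band & sensitivity peak & least order \\\hline
$\ln(\eps/\delta^2)/\ln\ln(1/\eps)\to\infty$ & unrestricted & $\sim\ln(\eps/\delta^2)/(2\pi\eps)$ \\
fixed $\delta\le\delta_0$ & unrestricted & $\Omega(\ln(1/\eps))$ and $O(\ln^4(1/\eps))$ \\
fixed $\delta\le\delta_0$ & at most a fixed $M\ge2$ & $\Theta(1/\eps)$ \\
\hline\end{tabular}
\end{table}

\section{Extension: FOTD and other minimum-phase plants}

\noindent\textbf{Corollary 2 (plants with a rational part).} \emph{Let the plant be $G_0(s)e^{-Ls}$, where $G_0$ is a fixed proper real rational function of degree $d$ with no finite poles or zeros in $\operatorname{Re}s\ge0$. Then Theorem 1 holds unchanged. Theorems 2 and 3 hold with $d$ subtracted from the lower bounds and $2d$ added to the upper bounds.}

\begin{proof} If $C$ has order $n$, then $CG_0$ is a controller of order at most $n+d$ for the pure delay, with the same output and sensitivity. This gives the lower bounds.

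In each of our constructions, replace $\hat a$ by $\hat a/(1+\tau s)^d$ before applying Lemma 4. As $\tau\to0$ this changes $a$ arbitrarily little in $L^1$. The hypotheses of Lemma 4 were verified with a margin, as was the bound $M_s<2$ behind \eqref{eq:robustupper}, so they persist. Dividing the resulting controller by $G_0$ gives a proper controller with at most $2d$ more states, and only stable cancellations occur. \end{proof}

For the FOTD plant $Ke^{-Ls}/(1+T_0s)$ with $T_0>0$ we have $d=1$. The lag thus changes these bounds by at most two states, whatever the ratio $T_0/L$. No bound is imposed here on the control signal.

\section{Conclusions and open problems}

The order needed for near-deadbeat control of a delay process is governed by the cost of cancelling the second echo. For tight bands that cost is asymptotic to $\ln(\eps/\delta^2)/(2\pi\eps)$ states. Once $\eps$ falls below $\delta^2$, sparse cancellation takes over and the order grows only polylogarithmically in $1/\eps$. At a fixed small band, a fixed bound on the sensitivity peak restores growth of order $1/\eps$.

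These results are fundamental limits, not tuning rules: the absolute constants were not optimized, and $1/\delta^2$ is already $2500$ at a $2\%$ band. Several problems remain open. The power of $\ln(1/\eps)$ at a fixed band is located only between $1$ and $4$. The sharp dependence on $M$ in Theorem 3 is unknown. So is the exact trade-off when $\eps$ stays bounded away from zero, which would connect the present laws to the PI optimum of \cite{g1}.

\end{document}
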